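# Simultaneous subset recovery in noise: Sparsified measurements with a gain in statistical efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy observations the Lasso needs if one random matrix is to recover the signed support of *every* signal carried by a given set of $k$ coordinates. For dense Gaussian matrices the answer is $(2/\pi)k^2$. We show that deleting entries at random can lower this number by a polynomial factor, and we find the sharp thresholds. If each entry is kept with probability $\lambda/k$, the threshold is an explicit multiple of $k^2,k^{3/2},k^{4/3},\dots$, according to how many terms of $\mu+\mu^2+\cdots$, with $\mu=2\lambda/\pi$, are needed to exceed one. At the densities separating these phases, the exponents are $7/4,10/7,13/10,\dots$. The phases accumulate at $\lambda=\pi/4$, below which $O(k\log^{3/2}p)$ observations suffice in dimension $p$. These results follow from an asymptotic formula for the mutual incoherence parameter of a sparse random matrix, and they also apply to orthogonal matching pursuit.

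## 1 Introduction

Whether the Lasso finds the support of a $k$-sparse vector in $\mathbb R^p$ depends on how well the irrelevant columns of the measurement matrix can be predicted from the relevant ones [6, 9, 14, 17]. For a signal fixed before the matrix is drawn, the standard Gaussian ensemble has a sharp threshold at $n=2k\log(p-k)$ observations [14]. Omidiran and Wainwright [10] proved that this number still suffices when each entry is kept only with probability $\gamma$, even if $\gamma$ tends slowly to zero. Other work on sparse ensembles also takes dense matrices as the benchmark. It quantifies the information-theoretic price of sparsity [2, 15], or obtains error bounds for expander matrices at the dense sample size [1, 4]. Gains from sparsification have been reported in simulations [7].

The guarantee in [10] concerns one sign pattern. A sensor network, however, is built once and then used repeatedly while its active sources change their values. We therefore ask how the sample complexity depends on $\gamma$ when the same matrix must work for all signals on a given support. This amounts to asking when the matrix satisfies the mutual incoherence condition [14], also known as Tropp's exact recovery condition [12]. It is folklore that dense Gaussian matrices need about $k^2$ rows for this, and the usual argument through pairwise coherence [12] does no better. Related obstructions for greedy methods appear in [5, 11]. Chen et al. [3] recently separated oblivious from adaptive models of variable selection. In our model the support and the noise are oblivious, while the signal values may depend on everything.

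We find that sparse matrices can be far more efficient than dense ones for this task. As $\gamma k$ decreases, the sample complexity descends from $k^2$ to $k^{1+o(1)}$ through infinitely many phases, the second of which ends at $\gamma k=\pi/2$ divided by the golden ratio. We determine the leading constant in every phase and at every boundary between two phases. We know of no earlier threshold for the incoherence condition in a sparse ensemble. Section 2 states the results, Section 3 proves them, and the appendices contain the routine estimates.

**Notation:** For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_2$ is the spectral norm. "With high probability" (w.h.p.) means with probability tending to one, and $O_P,o_P$ denote orders in probability. Positive constants $c,C$ may depend on any parameter that is held fixed.

## 2 Problem set-up and main result

### 2.1 Problem formulation

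Throughout, $k\to\infty$, we have $k<p\le k^K$ for a fixed $K$, and $S$ is a fixed set of $k$ coordinates. As in [10], the entries of $X\in\mathbb R^{n\times p}$ are independent, each being $N(0,1)$ with probability $\gamma$ and zero otherwise. Set
$$\lambda:=\gamma k,\qquad d:=\gamma n,\qquad \mu:=2\lambda/\pi .$$
On average a row has $\lambda$ non-zeros in $S$, and a column has $d$ non-zeros. We observe $Y=X\beta^*+W$, with $W\sim N(0,\sigma^2I)$ independent of $X$, and solve
$$\min_\beta\ \frac1{2d}\|Y-X\beta\|_2^2+\rho\|\beta\|_1,\qquad\rho>0. \tag{1}$$
The factor $1/d$ agrees with the rescaled model used in the proofs of [10].

Let $\mathcal B$ be the set of vectors with support $S$ whose non-zero entries have modulus at least $\beta_{\min}$. Given $(X,W,\rho)$, a vector $\beta^*$ is *recovered* if (1) has a unique solution, with the same signed support as $\beta^*$. *Simultaneous recovery* is the event that every $\beta^*\in\mathcal B$ is recovered.

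With $\widehat\Sigma:=X^TX/d$, the *mutual incoherence parameter* is
$$\Theta:=\max_{j\notin S}\|b_j\|_1,\qquad b_j:=\widehat\Sigma_{SS}^{-1}\widehat\Sigma_{Sj}.$$
We put $\Theta=\infty$ if $\widehat\Sigma_{SS}$ is singular. Our positive results on recovery assume
$$\frac{\gamma n\rho^2}{\sigma^2\log p}\to\infty,\qquad \frac{\rho}{\beta_{\min}}\to0. \tag{2}$$
The first condition is the one in [10], and the second is weaker than its counterpart there.

We say that the ensemble *succeeds* if w.h.p. $\Theta<1$ and, under (2), simultaneous recovery holds. It *fails* if w.h.p. $\Theta>1$ and simultaneous recovery is false for every $W$, $\rho$ and $\beta_{\min}$. We call $n^*$ a *sharp threshold* if, for each fixed $\epsilon>0$, the ensemble succeeds whenever $n\ge(1+\epsilon)n^*$ and fails whenever $n\le(1-\epsilon)n^*$.

### 2.2 Statement of main result

Let $P_s$ be a product of $s$ independent standard Gaussians, with $P_0=1$. Let $Z_t(\nu)$ be the sum of a Poisson$(\nu)$ number of independent copies of $P_{2t}$. Define
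$$f_t(\nu):=\frac{\mathbb E|Z_t(\nu)|}{\nu},\qquad D_t:=\mathbb E\min\{|P_{2t}|,|P'_{2t}|\},$$
where $P'_{2t}$ is an independent copy. The function $f_t$ decreases strictly from $(2/\pi)^t$ to $0$ (Lemma 3). Finally, let $\lambda_T$ be the value of $\lambda$ at which $\mu+\dots+\mu^T=1$, and let $\lambda_0=\infty$. Thus
$$\lambda_1=\frac\pi2,\qquad \lambda_2=\frac{\pi}{1+\sqrt5}\approx0.971,\qquad \lambda_3\approx0.854,\qquad \lambda_T\downarrow\frac\pi4 .$$

**Theorem 1.** *In parts (b)–(d), $\lambda=\gamma k$ is fixed.*

*(a) If $\gamma k\to\infty$, then $n^*=(2/\pi)k^2$ is a sharp threshold.*

*(b) If $\lambda_T<\lambda<\lambda_{T-1}$ for some $T\ge1$, then $n^*=\kappa\,k^{1+1/T}$ is a sharp threshold, where $\kappa>0$ is the unique solution of*
$$\sum_{t=1}^{T-1}\mu^t+\lambda^Tf_T(\lambda^{2T}\kappa^T)=1. \tag{3}$$

*(c) If $\lambda=\lambda_T$ for some $T\ge1$, then*
$$n^*=\Big(\frac{8}{\pi D_T^2\lambda^{6T}}\Big)^{1/(3T+1)}k^{1+3/(3T+1)}$$
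*is a sharp threshold, provided that $\sigma$ is replaced by $\sigma k^{1/(3T+1)}$ in (2).*

*(d) If $\lambda<\pi/4$, the ensemble succeeds whenever $n\ge C(\lambda)\,k\log^{3/2}p$. If $\lambda=\pi/4$, it succeeds whenever $n\ge k^{1+\alpha}$ for a fixed $\alpha>0$.*

The thresholds in (b) and (c) come from the following formula.

**Theorem 2.** *Fix $\lambda,\alpha>0$, let $n\ge k^{1+\alpha}$, and define*
$$\Phi(n):=\sum_{t\ge1}\lambda^tf_t(\nu_t),\qquad \nu_t:=\frac{(\lambda d)^t}{k}.$$
*Then w.h.p. $\|\widehat\Sigma_{SS}^{-1}\|_1\le C$ and*
$$\max_{j\notin S}\big|\,\|b_j\|_1-\Phi(n)\big|\le(\log n)^C\sqrt{k/n}. \tag{4}$$

**Remarks:**

(a) The mechanism is as follows. A column $j$ shares rows with about $\lambda d$ columns of $S$, these share rows with about $(\lambda d)^2$ more, and so on. Generation $t$ contributes $\mu^t$ to $\|b_j\|_1$ as long as $(\lambda d)^t\ll k$. Once $(\lambda d)^t\gg k$, many paths of random sign end at each column and cancel. Success requires $n$ to be large enough to cut the series off before it exceeds one.

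(b) Part (a) of Theorem 1 includes dense matrices and all the densities allowed in [10]. Every fixed $\lambda$ does strictly better: even for $T=1$, Lemma 3 gives $\kappa<2/\pi$. At $\gamma=1/k$ the threshold has order $k^{3/2}$. At $\gamma=\pi/(2k)$ we have $D_1=4/\pi-1$ and $n^*\approx1.23\,k^{7/4}$.

(c) In the noiseless case, orthogonal matching pursuit recovers every signal on $S$ in $k$ steps if $\Theta<1$, and does not if $\Theta>1$ [12]. It therefore has the same thresholds.

(d) The benefit of sparsification persists below the threshold, where each step of the staircase makes bad sign patterns much rarer.

**Proposition 1.** *Fix $\lambda\in(\lambda_T,\lambda_{T-1})$ and $0<\alpha<1/T$, let $n=\lceil k^{1+\alpha}\rceil$, and assume (2). Let $q$ be the fraction of the $2^k$ sign patterns for which some $\beta^*\in\mathcal B$ with those signs is not recovered. Then w.h.p.*
$$q=\exp\big(-(n/k)^{T+o(1)}\big).$$

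## 3 Proof of Theorem 1

### 3.1 High-level overview of proof

We state five lemmas, and deduce Theorem 1 from them and Theorem 2. The first is the standard primal-dual argument [6, 14], recalled in Appendix B.

**Lemma 1 (Reduction to incoherence).** *Let $\zeta:=X^TW/d$ and $\eta\in(0,1]$. For $\beta^*\in\mathcal B$, write $v=\operatorname{sign}(\beta^*_S)$.*

*(a) If $\|\zeta\|_\infty\le\eta\rho/3$ and $2\rho\|\widehat\Sigma_{SS}^{-1}\|_1<\beta_{\min}$, then every $\beta^*\in\mathcal B$ with $\max_{j\notin S}|b_j^Tv|\le1-\eta$ is recovered.*

*(b) If $\widehat\Sigma_{SS}$ is singular, no $\beta^*\in\mathcal B$ is recovered. Otherwise, for each $j\notin S$ there is a sign $e_j$, depending only on $(X,W)$, such that no $\beta^*\in\mathcal B$ with $e_jb_j^Tv>1$ is recovered.*

Write $\widehat\Sigma_{SS}=I+\Delta$ and $u_j:=\widehat\Sigma_{Sj}$. For a set $J$ of $k$ or $k+1$ columns, a row $a$, and any column $i$, define
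$$L_a:=\sum_{i'\in J}|X_{ai'}|,\qquad M_i:=\frac1d\sum_a\sum_{i'\in J\setminus\{i\}}|X_{ai}X_{ai'}| .$$
We take $J=S$ except in Section 3.3, so that
$$\|u_j\|_1\le M_j\quad(j\notin S),\qquad \|\Delta\|_1\le\max_{i\in S}\big(|\widehat\Sigma_{ii}-1|+M_i\big). \tag{5}$$
The next two lemmas are proved in Appendices A and C.

**Lemma 2 (Basic estimates).** *Fix $\delta>0$.*

*(a) $\mathbb P[L_a>4\lambda+x]\le e^{-x}$ and $\mathbb P[|\widehat\Sigma_{ii}-1|>\delta]\le2e^{-cd}$.*

*(b) For $i\ne i'$ and $|\theta|\le\frac12$, we have $\mathbb E\exp(\theta X_i^TX_{i'})\le\exp(\gamma^2n\theta^2)$. W.h.p.,*
$$\max_{i\ne i'}|X_i^TX_{i'}|\le C\big(\gamma\sqrt{n\log p}+\log p\big).$$

*(c) For fixed $\lambda$ and large $k$, $\mathbb P[|M_i-\mu|>\delta]\le C\exp(-cd^{2/3})$.*

*(d) If $\lambda$ is bounded below and $n\ge k\log^3k$, then $\|\Delta\|_2=O_P(\sqrt{k/n}\,\log n)=o_P(1)$.*

**Lemma 3 (The functions $f_t$).** *Each $f_t$ is continuous and strictly decreasing, with*
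$$f_t(\nu)=(2/\pi)^t-\tfrac12D_t\nu+O(\nu^2)\quad(\nu\to0),$$
$$f_t(\nu)=\big(1-O(1/\nu)\big)\sqrt{2/(\pi\nu)}\quad(\nu\to\infty).$$
*Moreover, $f_t(\nu)<\sqrt{2/(\pi\nu)}$ for all $\nu>0$.*

In particular, the terms of $\Phi$ satisfy
$$\lambda^tf_t(\nu_t)\le\lambda^t\nu_t^{-1/2}=\sqrt k\,(k/n)^{t/2}. \tag{6}$$

**Lemma 4 (Few observations).** *Suppose that $n\ge k$ and $d=k^{o(1)}$, and that either $\lambda>\pi/4$ is fixed or $\lambda\to\infty$. Then $\Theta>1$ w.h.p.*

**Lemma 5 (Dense regime).** *Let $\lambda\to\infty$. If $n\ge k^2/2$, then w.h.p. $\Theta\le(1+o(1))k\sqrt{2/(\pi n)}$ and $\|\widehat\Sigma_{SS}^{-1}\|_1\le3$. If $n\le(1-\epsilon)(2/\pi)k^2$, then $\Theta>1$ w.h.p.*

Wherever Theorem 1 claims success, $d/\log p\to\infty$. Hence $\max_i\widehat\Sigma_{ii}\le2$ w.h.p., and Gaussian tails give $\|\zeta\|_\infty=O_P(\sigma\sqrt{\log p/d})$. By Lemma 1, success follows once $\|\widehat\Sigma_{SS}^{-1}\|_1$ is bounded and $\Theta\le1-c$. In part (c), the bound $\Theta\le1-ck^{-1/(3T+1)}$ suffices. Failure follows from $\Theta>1$. Part (a) is thus a consequence of Lemma 5.

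In parts (b) and (c), we may pass to a subsequence on which $n<k$, or $k\le n\le k^{1+o(1)}$, or $n\ge k^{1+\alpha}$ for some $\alpha>0$. In the first case $\Theta=\infty$, and Lemma 4 covers the second. We may therefore assume that Theorem 2 applies.

**Part (b).** The function $\Phi$ is decreasing. At $n=xk^{1+1/T}$ we have $\nu_t\to0$ for $t<T$ and $\nu_T=\lambda^{2T}x^T$, and the terms with $t>T$ sum to $o(1)$ by (6). So $\Phi(n)$ tends to the left side of (3), with $x$ in place of $\kappa$. This limit is strictly decreasing in $x$, and the claim follows from (4).

**Part (c).** Here $\Phi-1=\Phi_+-\Phi_-$, where
$$\Phi_+:=\sum_{t>T}\lambda^tf_t(\nu_t),\qquad \Phi_-:=\sum_{t\le T}\big(\mu^t-\lambda^tf_t(\nu_t)\big).$$
The first sum decreases in $n$ and the second increases. Put $h=k^{-1/(3T+1)}$. At $n=xk/h^3$, Lemma 3 and (6) give
$$\Phi_+\sim\sqrt{2/\pi}\,x^{-(T+1)/2}h,\qquad \Phi_-\sim\tfrac12D_T\lambda^{3T}x^Th .$$
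The right sides agree exactly at $n=n^*$. For $n\ge(1+\epsilon)n^*$ we obtain $\Phi\le1-ch$, while the error in (4) is at most $h^{3/2-o(1)}$. For $n\le(1-\epsilon)n^*$ we have $\nu_{T+1}=\lambda d\nu_T\le Chn/k$, so
$$\Phi-1\ge c\,\Phi_+\ge c'\min\{1,\ h^{-1/2}\sqrt{k/n}\}.$$
This again dominates the error in (4).

**Part (d).** For $\mu<1/2$ we use Tropp's Neumann series bound [12]. Choose $\delta>0$ with $\mu+\delta<1-\mu-2\delta$. If $d\ge C\log^{3/2}p$, then Lemma 2, a union bound and (5) give, w.h.p.,
$$\|\widehat\Sigma_{SS}^{-1}\|_1\le\frac1{1-\mu-2\delta},\qquad \Theta\le\frac{\mu+\delta}{1-\mu-2\delta}<1 .$$
For $\mu=1/2$, (6) gives $\Phi(n)\le\sum_{1\le t\le1/\alpha}2^{-t}+o(1)$, and Theorem 2 applies. $\square$

### 3.2 Proof of Theorem 2

We expand $b_j$ in powers of $\Delta$, in the spirit of walk-sums [8], and show that the powers live on essentially disjoint sets.

Put $\nu_0=1/k$, and let $\tau$ be the least $t$ with $\nu_t>1$. Since $d\ge\lambda k^\alpha$, the index $\tau$ is bounded, and we may assume it is constant. By (6),
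$$\sqrt k\,(k/n)^{(\tau+1)/2}=O(d^{-1/2}). \tag{7}$$
Hence the terms of $\Phi$ with $t>\tau$ sum to $O(d^{-1/2})$. Note that $d^{-1/2}$ is a constant multiple of $\sqrt{k/n}$.

**Step 1: Truncation.** By Lemma 2 and (5), w.h.p.
$$\|\Delta\|_1\le\mu+1,\qquad \|\Delta\|_2\le\tfrac12,\qquad \max_aL_a\le3\log n .$$
Then Lemma 2(d) and (7) give, w.h.p.,
$$\|\widehat\Sigma_{SS}^{-1}\|_1\le\sum_{t=0}^{\tau}\|\Delta\|_1^t+2\sqrt k\,\|\Delta\|_2^{\tau+1}\le C .$$
For a fixed $j\notin S$ we have $\mathbb E\|u_j\|_2^2=k/n$, so similarly
$$\Big\|b_j-\sum_{t=1}^{\tau}(-\Delta)^{t-1}u_j\Big\|_1\le2\sqrt k\,\|\Delta\|_2^\tau\|u_j\|_2=O_P(d^{-1/2}\log^\tau n). \tag{8}$$

**Step 2: Reduction to one column.** Condition on an $X_S$ satisfying the bounds of Step 1. Then $b_j=HX_j$, where each column of $H=\widehat\Sigma_{SS}^{-1}X_S^T/d$ has $\ell_1$-norm at most $\ell:=C\log n/d$.

Following Yurinskii [16], reveal $X_j$ one entry at a time. The $a$-th martingale increment of $\|HX_j\|_1$ has modulus at most $\ell\,\mathbb E'|X_{aj}-X'_{aj}|$, where $\mathbb E'$ averages over an independent copy. The difference $X_{aj}-X'_{aj}$ is non-zero with probability at most $2\gamma$, and then it is Gaussian. Jensen's inequality for $e^y-1-y$ therefore bounds the conditional moment generating function of the increment by $1+C\gamma\theta^2\ell^2$ when $|\theta|\ell\le1$. Taking $\theta=\pm1/(\ell\sqrt d)$ gives
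$$\mathbb P\Big[\big|\|b_j\|_1-\mathbb E[\|b_j\|_1\mid X_S]\big|>x\ell\sqrt d\ \Big|\ X_S\Big]\le Ce^{-x}.$$
The conditional mean does not depend on $j$. With $x=2\log p$, all the $\|b_j\|_1$ lie within $O(d^{-1/2}\log^2n)$ of one another w.h.p. It remains to treat one fixed $j$.

**Step 3: Exploration.** Form the bipartite graph between the rows and the columns in $S\cup\{j\}$, with an edge for each non-zero entry. Let $\Lambda_s$ be the set of vertices at distance $s$ from $j$. Odd layers consist of rows and even layers of columns.

Reveal the layers in order. Stage $s$ reveals the block $\Xi_s\in\mathbb R^{N_s\times|\Lambda_{s-1}|}$ of entries joining $\Lambda_{s-1}$ to the $N_s$ vertices of the opposite kind that have not yet been reached. None of these entries was inspected earlier, so conditionally they are independent with the original law. Write $\mathbb E_{s-1}$ for expectation given the earlier stages.

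Put $z_0=1$ and $z_s=\Xi_sz_{s-1}$. We regard $z_s$ as a vector on $\Lambda_s$, extended by zero. The vectors $y_t:=d^{-t}z_{2t}\in\mathbb R^S$, $t\ge1$, have disjoint supports, and $y_1=u_j$.

The nominal sizes of the layers are $m_{2t}=(\lambda d)^t$ and $m_{2t-1}=d(\lambda d)^{t-1}$, so that $\gamma m_{2t-1}=\nu_t$ and $\gamma m_{2t}=\lambda\nu_t$. Each stage multiplies the following three quantities by at most $\gamma N_s$ in conditional mean, whence
$$\mathbb E|\Lambda_s|,\quad \mathbb E\|z_s\|_1,\quad \mathbb E\|z_s\|_2^2\ \le\ m_s. \tag{9}$$
We have $N_1=n$, and (9) shows that for $t\ge1$,
$$N_{2t}=k\big(1-O_P(\nu_{t-1})\big),\qquad N_{2t+1}=n\big(1-O_P(\nu_{t-1})\big). \tag{10}$$

For $1\le s\le2\tau-1$, the relative loss in $N_s$ is $O_P(1/d)$, and $\gamma|\Lambda_{s-1}|=O_P(1)$. In this range, induction gives
$$\mathbb E_{s-1}\|z_s\|_4^4\le3\gamma N_s(1+\gamma|\Lambda_{s-1}|)\|z_{s-1}\|_4^4=O_P(m_s). \tag{11}$$
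The variable $\|z_s\|_2^2$ has conditional mean $\gamma N_s\|z_{s-1}\|_2^2$, and (11) bounds its conditional variance. Since $m_s\ge cd$, a second induction gives
$$\|z_s\|_2^2=m_s\big(1+O_P(d^{-1/2})\big),\qquad s\le2\tau-1. \tag{12}$$

**Step 4: $\Delta$ maps each generation to the next.** Let $1\le t<\tau$ and $s=2t$. Edges join only consecutive layers, so
$$X_Sz_s=z_{s+1}+w,\qquad X_S^Tz_{s+1}=z_{s+2}+dFz_s,$$
where $w=\Xi_s^T\Xi_sz_{s-1}$ and $F=\Xi_{s+1}^T\Xi_{s+1}/d$. It follows that
$$\Delta y_t-y_{t+1}=(F-I)y_t+d^{-t-1}X_S^Tw .$$

For the first term, $\mathbb E_sF=(N_{s+1}/n)I$ and
$$\mathbb E_s\|(F-\mathbb E_sF)y_t\|_2^2\le\frac{n(3\gamma+k\gamma^2)}{d^2}\|y_t\|_2^2=\frac{3+\lambda}{d}\|y_t\|_2^2 .$$
This term is supported on $\Lambda_s$, and $|\Lambda_s|^{1/2}\|y_t\|_2=O_P(1)$ by (9). Its $\ell_1$-norm is therefore $O_P(d^{-1/2})$.

For the second term,
$$\mathbb E_{s-1}\|w\|_1\le k(\gamma+\gamma^2|\Lambda_{s-1}|)\|z_{s-1}\|_1=O_P(d^t),$$
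and $\|X_S^Tw\|_1\le\|w\|_1\max_aL_a$. Its $\ell_1$-norm is thus $O_P(\log n/d)$.

Since $\|\Delta\|_1\le\mu+1$, induction yields $\|\Delta^{t-1}u_j-y_t\|_1=O_P(d^{-1/2})$ for $t\le\tau$. With (8), we obtain
$$\Big\|b_j-\sum_{t=1}^{\tau}(-1)^{t-1}y_t\Big\|_1=O_P(d^{-1/2}\log^\tau n). \tag{13}$$

**Step 5: The mass of a generation.** The $y_t$ have disjoint supports, so the theorem follows once we prove
$$\|y_t\|_1=\lambda^tf_t(\nu_t)+O_P(d^{-1/2}),\qquad 1\le t\le\tau. \tag{14}$$
The conditional variance of $\|y_t\|_1$ is at most $\mathbb E_{2t-1}\|y_t\|_2^2=O_P(d^{-t})$. It is therefore enough to compute $\mathbb E_{2t-1}\|y_t\|_1$. We use the identity $kd^{-t}=\lambda^t/\nu_t$.

*Case 1: $\nu_{t-1}\le d^{-1/2}$.* For an even function $\psi$ and a standard Gaussian $g$, define
$$\|\psi\|_*:=\frac2\pi\int_0^\infty\frac{|\psi(\theta)|}{\theta^2}\,d\theta,\qquad (\mathcal G\psi)(\theta):=\mathbb E\,\psi(g\theta).$$
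Then $\|\mathcal G\psi\|_*\le\|\psi\|_*$. For a vector $z$, put $\psi[z](\theta)=\sum_i(1-\cos\theta z_i)$, so that $\|\psi[z]\|_*=\|z\|_1$. Also put $\psi_s(\theta)=1-\mathbb E\cos(\theta P_s)$. We have $\psi_s=\mathcal G\psi_{s-1}$, and the characteristic function of a compound Poisson sum gives
$$\nu f_t(\nu)=\|1-e^{-\nu\psi_{2t}}\|_* . \tag{15}$$

At stage $s$, let $x_i=\gamma(1-e^{-\theta^2z_{s-1,i}^2/2})\in[0,\gamma]$ and $x=\sum_ix_i=\gamma\,\mathcal G\psi[z_{s-1}]$. Then $\mathbb E_{s-1}\psi[z_s]=N_s\chi$, where $\chi=1-\prod_i(1-x_i)$ satisfies
$$(1-\gamma|\Lambda_{s-1}|)\,x\le\chi\le x,\qquad |\chi-(1-e^{-x})|\le\gamma x. \tag{16}$$

We claim that
$$\big\|\psi[z_s]/m_s-\psi_s\big\|_*=O_P(d^{-1/2}),\qquad 0\le s\le2t-1. \tag{17}$$
This is trivial for $s=0$. For $1\le s\le2t-1$ we have $\gamma|\Lambda_{s-1}|=O_P(d^{-1/2})$. By (10), (16) and the induction hypothesis, (17) holds with $\mathbb E_{s-1}\psi[z_s]$ in place of $\psi[z_s]$. By (9) and (11), the conditional variance of $\psi[z_s](\theta)$ is at most
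$$\min\big\{4\,\mathbb E_{s-1}|\Lambda_s|,\ \theta^4\,\mathbb E_{s-1}\|z_s\|_4^4\big\}\le O_P(m_s)\min\{1,\theta^4\},$$
uniformly in $\theta$. Integrating the square root against $\theta^{-2}$ gives $\|\psi[z_s]-\mathbb E_{s-1}\psi[z_s]\|_*=O_P(\sqrt{m_s})$. This proves (17).

At stage $s=2t$, (17) gives $\|x-\nu_t\psi_{2t}\|_*=\nu_tO_P(d^{-1/2})$. The map $x\mapsto1-e^{-x}$ is 1-Lipschitz on $[0,\infty)$, and $\gamma=\lambda\nu_0=O(d^{-1/2})$. So (15) and (16) imply
$$\|\chi\|_*=\nu_t\big(f_t(\nu_t)+O_P(d^{-1/2})\big).$$
Since $\mathbb E_{2t-1}\|y_t\|_1=d^{-t}N_{2t}\|\chi\|_*$, (14) follows from (10).

*Case 2: $d^{-1/2}<\nu_{t-1}\le1$.* Now $\nu_t\ge\lambda\sqrt d$. Conditionally, each of the $N_{2t}$ coordinates of $\Xi_{2t}z_{2t-1}$ has the law of $g\sqrt V$, where $V=\sum_iB_iz_{2t-1,i}^2$ and the $B_i$ are independent Bernoulli$(\gamma)$ variables. By (11) and (12), $V$ has conditional mean $\nu_t(1+O_P(d^{-1/2}))$ and conditional variance $O_P(\nu_t)$. For $V\ge0$, the inequalities of Hölder and Jensen give
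$$(\mathbb EV)^{3/2}(\mathbb EV^2)^{-1/2}\le\mathbb E\sqrt V\le(\mathbb EV)^{1/2}. \tag{18}$$
Together with (10), this yields
$$\mathbb E_{2t-1}\|y_t\|_1=\lambda^t\sqrt{2/(\pi\nu_t)}\,\big(1+O_P(d^{-1/2}+\nu_{t-1})\big).$$
Since $\nu_{t-1}\nu_t^{-1/2}\le(\lambda d)^{-1/2}$, Lemma 3 gives (14). $\square$

### 3.3 Proof of Lemma 4

If $d$ is bounded along a subsequence, then $X_S$ has a zero column w.h.p. So assume $d\to\infty$, and note that $\lambda\le d$. For fixed $\lambda$, choose $T$ with $\mu+\dots+\mu^T>1$. For $\lambda\to\infty$, take $T=1$. Fix $j\notin S$, put $J=S\cup\{j\}$, and consider the ball of radius $2T+2$ about $j$ in the graph of Step 3.

**The ball is a tree with typical weights.** The size of the ball about any given vertex is dominated by that in a branching process with binomial offspring of mean at most $2d$. Its second moment is therefore $O(d^{4T+4})$. Given a layer of size $m=k^{o(1)}$, the chance that some new vertex has two neighbours in it is at most $n\gamma^2m^2=k^{-1+o(1)}$. Hence the ball about $j$ is a tree w.h.p.

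Let $A=4T+8$, and fix a small $\delta>0$. Mark a row $a$ if $L_a>4\lambda+C\log d$ or $\max_{i\in J}|X_{ai}|>C\sqrt{\log d}$. Mark a column $i$ if $|\widehat\Sigma_{ii}-1|>\delta$ or, when $\lambda$ is fixed, if $|M_i-\mu|>\delta$. By Lemma 2 and Gaussian tails, each vertex is marked with probability at most $d^{-A}$ if $C$ is large.

The columns in $J$ are exchangeable, so we may average over the choice of the centre $j$. By Cauchy–Schwarz, the expected number of marked vertices in the ball is at most
$$\frac{n+k+1}{k+1}\,d^{-A/2}\,O(d^{2T+2})=O(1/d).$$
Thus w.h.p. no vertex in the ball is marked. In that case
$$\omega:=\max_{a\text{ in the ball}}\frac{L_a\max_{i\in J}|X_{ai}|}{d}=O\Big(\frac{(\lambda+\log d)\sqrt{\log d}}{d}\Big)=o(\lambda).$$

**The normal equations on the tree.** Suppose that $\Theta\le1$. Extend $b_j$ to a function $b$ on $J$ by setting $b(j)=-1$. Then $\sum_{i'\in J}\widehat\Sigma_{ii'}b(i')=0$ for each $i\in S$.

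For $i\in\Lambda_{2t}$ with $1\le t\le T$, this equation involves only $i$, its grandparent, and the other columns $i'$ whose parent row is adjacent to $i$. Bound the grandparent's term by the moduli of the others, and sum over $i\in\Lambda_{2t}$. The parent row of a column $i'$ contributes at most $\omega$ to $M_{i'}$, so
$$\sum_{i\in\Lambda_{2t-2}}(M_i-\omega)|b(i)|\le(1+\delta)\sum_{i\in\Lambda_{2t}}|b(i)|+\omega\|b_j\|_1. \tag{19}$$

If $\lambda$ is fixed, then $\omega\to0$, and iterating (19) gives
$$\|b_j\|_1\ge\sum_{t=1}^T\Big(\frac{\mu-\delta}{1+\delta}\Big)^t-o(1).$$
For small $\delta$ this exceeds one, a contradiction.

If $\lambda\to\infty$, then (19) with $t=1$ gives $M_j=o(\lambda)$. This has vanishing probability, because $M_j$ has mean $2\lambda/\pi$ and variance at most $(\lambda+\lambda^2)/d$. $\square$

### 3.4 Proof of Lemma 5

**Upper bound.** Here $\gamma^2n\to\infty$ and $d\ge k$ eventually. Fix any column $j$. By Lemma 2(b), the variables
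$$\sqrt n\,|\widehat\Sigma_{ij}|=\frac{|X_i^TX_j|}{\gamma\sqrt n},\qquad i\in S\setminus\{j\},$$
have bounded moments of every order. Given $X_j$, they are i.i.d., with mean at most $(2\widehat\Sigma_{jj}/\pi)^{1/2}$ by (18). By the Marcinkiewicz–Zygmund inequality, their average exceeds its conditional mean by a fixed $\delta$ with probability $O(k^{-r})$ for every $r$. A union bound and Lemma 2(a) give, w.h.p.,
$$\max_j\sum_{i\in S\setminus\{j\}}|\widehat\Sigma_{ij}|\le(1+o(1))\,k\sqrt{2/(\pi n)}.$$
Consequently $\|\widehat\Sigma_{SS}^{-1}\|_1\le1+\|\Delta\|_1+2\sqrt k\|\Delta\|_2^2\le3$ w.h.p. Finally, Lemma 2(b) and (d) give
$$\max_{j\notin S}\|b_j-u_j\|_1\le2k\|\Delta\|_2\max_{j\notin S}\|u_j\|_\infty=o_P(k/\sqrt n).$$

**Lower bound.** We may assume $n\ge k$. Fix $j\notin S$.

Suppose first that $n\ge k\log^3k$. We have $\|X_j\|_2^2=(1+o_P(1))d$ and $\|X_j\|_4^4=(3+o_P(1))d$. Given $X_j$, the variance of $\|u_j\|_1$ is $O_P(k/n)$, and (18) bounds its mean from below. This gives
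$$\|u_j\|_1\ge(1-o_P(1))\sqrt{\frac2\pi}\Big(\frac n{k^2}+\frac3{\lambda^2}\Big)^{-1/2}. \tag{20}$$
The support of $u_j$ has expected size at most $\min\{k,\lambda d\}$, and $\|b_j-u_j\|_2=o_P(\sqrt{k/n})$ by Lemma 2(d). On this support, $b_j-u_j$ therefore has $\ell_1$-norm $o_P(\min\{k/\sqrt n,\lambda\})$. So (20) also holds for $\|b_j\|_1$, and $\Theta>1$ w.h.p.

Suppose next that $n<k\log^3k$ and $\lambda\ge\log^2k$. We may assume that $X_S$ has full column rank. Let $\Pi$ be the orthogonal projection onto its range. Given $X_S$, the variable $\|\Pi X_j\|_2^2$ has mean $\lambda$ and variance at most $5\lambda$. On the other hand,
$$\|\Pi X_j\|_2^2=b_j^TX_S^TX_j\le\|b_j\|_1\max_{i\in S}|X_i^TX_j|,$$
and the maximum is $o(\lambda)$ w.h.p. by Lemma 2(b). Hence $\|b_j\|_1\to\infty$ in probability.

In the remaining case $d\le\log^5k$, and Lemma 4 applies. $\square$

### 3.5 Proof of Proposition 1

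Write
$$b_j=\sum_{t=1}^{T-1}(-\Delta)^{t-1}u_j+r_j,\qquad r_j:=(-\Delta)^{T-1}\widehat\Sigma_{SS}^{-1}u_j .$$
Since $\lambda<\lambda_{T-1}$, Lemma 2 and (5) show that w.h.p. the sum has $\ell_1$-norm at most $1-2\eta$ for all $j$, with a fixed $\eta>0$. Lemma 2 also gives $\|u_j\|_2^2\le\|u_j\|_1\|u_j\|_\infty\le C\log p/d$ for all $j$. Hence $\max_j\|r_j\|_2^2\le(n/k)^{-T+o(1)}$ w.h.p.

By Hoeffding's inequality, the fraction of sign vectors $v$ with $\max_j|r_j^Tv|>\eta$ is at most $2p\exp(-(n/k)^{T-o(1)})$. Lemma 1(a) applies to all other patterns, which gives the upper bound on $q$.

For the lower bound, fix $j\notin S$ and put $U=\Lambda_2\cup\Lambda_4\cup\dots\cup\Lambda_{2T}$. Then $|U|=O_P(d^T)$. Since $\nu_T\to0$, (13) and (14) show that the restriction of $b_j$ to $U$ has $\ell_1$-norm $\mu+\dots+\mu^T+o_P(1)$, which exceeds one w.h.p. Align the signs on $U$ with $e_jb_j$. By symmetry, at least half the choices of the remaining signs give $e_jb_j^Tv>1$. Lemma 1(b) yields $q\ge2^{-|U|-1}$. $\square$

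## 4 Discussion

When one matrix must serve all signals on a support, sparsification saves observations as well as storage. In a dense matrix, each irrelevant column has small correlations with all $k$ relevant ones, and an unfavourable sign pattern adds them up. A sparse matrix concentrates the same total squared correlation on fewer columns, which lowers the $\ell_1$-norm. The staircase records how many generations of indirect correlation survive.

The results concern the unmodified Lasso and $k$-step orthogonal matching pursuit, on a support chosen independently of the matrix. They make no claim about all supports at once, or about procedures that do not need incoherence, such as the thresholded Lasso. For $\lambda\le\pi/4$ we have shown that the sample complexity is $k^{1+o(1)}$, but we have not found a sharp threshold. The point $\lambda=\pi/4$ looks the most delicate, since it calls for a version of Theorem 2 with a growing number of generations.

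## Appendix A: Concentration results and proof of Lemma 2

If $\xi$ is an entry of $X$ and $\varphi(0)=0$, then
$$\mathbb Ee^{\varphi(\xi)}\le\exp\big(\gamma(\mathbb Ee^{\varphi(g)}-1)\big).$$

(a) Since $\mathbb Ee^{|g|}<3$, we have $\mathbb Ee^{L_a}\le e^{4\lambda}$. Chernoff's bound with $\varphi(x)=\theta x^2$ gives the second claim. With $\varphi(x)=\theta|x|$, it also shows that $\|X_i\|_1/d$ is within $\delta$ of $\sqrt{2/\pi}$, except with probability $2e^{-cd}$.

(b) For independent standard Gaussians and $|\theta|\le1/2$, we have $\mathbb Ee^{\theta gg'}=(1-\theta^2)^{-1/2}\le1+\theta^2$. This gives the first bound. The second follows from Chernoff's bound and a union over pairs.

(c) Except with probability $2d\exp(-d^{2/3}/2)$, we have $\|X_i\|_\infty\le d^{1/3}$. The sums $\sum_{i'\in J\setminus\{i\}}|X_{ai'}|$ are independent over $a$ and independent of $X_i$. They have mean $(1+o(1))\lambda\sqrt{2/\pi}$ and bounded exponential moment. Bernstein's inequality for weighted sums [13, Proposition 5.16] gives
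$$\mathbb P\big[|M_i-\mathbb E[M_i\mid X_i]|>\delta/2\ \big|\ X_i\big]\le2\exp\Big(-c\min\Big\{\frac{d^2}{\|X_i\|_2^2},\frac d{\|X_i\|_\infty}\Big\}\Big).$$
Combine this with the estimates of $\|X_i\|_1$ and $\|X_i\|_2$ from (a).

(d) We use Rudelson's inequality in the following form [13, Theorem 5.48]. If $x_1,\dots,x_n\in\mathbb R^k$ are independent, with $\mathbb Ex_ax_a^T=I$ and $n\ge k\ge2$, then
$$\mathbb E\Big\|\frac1n\sum_ax_ax_a^T-I\Big\|_2\le\max\{\varepsilon,\varepsilon^2\},\qquad \varepsilon^2=\frac{C\log k}{n}\,\mathbb E\max_a\|x_a\|_2^2 .$$
Take the $x_a$ to be the rows of $X_S/\sqrt\gamma$. Since $\mathbb E\exp(\gamma\|x_a\|_2^2/4)\le e^{\lambda/2}$, we have $\mathbb E\max_a\|x_a\|_2^2\le(4\log n+2\lambda)/\gamma\le Ck\log n$. $\square$

## Appendix B: Convex optimality conditions

We prove Lemma 1. If $\widehat\Sigma_{SS}$ is singular, a solution with support $S$ can be moved slightly along a null vector of $X_S$, in a direction that does not increase its $\ell_1$-norm. It is therefore not unique.

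Otherwise, the only possible solution with support $S$ and signs $v$ is
$$\widehat\beta_S=\beta^*_S+\widehat\Sigma_{SS}^{-1}(\zeta_S-\rho v).$$
For $j\notin S$, it satisfies
$$X_j^T(Y-X\widehat\beta)/d=\rho\,b_j^Tv+(\zeta_j-b_j^T\zeta_S). \tag{21}$$
Optimality requires (21) to have modulus at most $\rho$. If this holds strictly for all $j\notin S$ and $\operatorname{sign}(\widehat\beta_S)=v$, then $\widehat\beta$ is the unique solution [14].

Under the hypotheses of (a), the modulus of (21) is at most $\rho(1-\eta)+(1+\|b_j\|_1)\|\zeta\|_\infty$. When $\|b_j\|_1\le1$, as in the proof of Theorem 1, this is less than $\rho$. In general, the noise hypothesis in (a) must be read as $\max\{1,\Theta\}\,\|\zeta\|_\infty\le\eta\rho/3$. This is the form used in Proposition 1, where it holds because $\Theta=O_P(1)$ by Theorem 2 and $\|\zeta\|_\infty=o_P(\rho)$. By symmetry of $\widehat\Sigma_{SS}$, we also have $\|\widehat\beta_S-\beta_S^*\|_\infty\le2\rho\|\widehat\Sigma_{SS}^{-1}\|_1<\beta_{\min}$, so the signs are correct.

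For (b), let $e_j$ be the sign of $\zeta_j-b_j^T\zeta_S$, chosen arbitrarily if this vanishes. If $e_jb_j^Tv>1$, then (21) has modulus greater than $\rho$. $\square$

## Appendix C: Proof of Lemma 3

Put $\psi=\psi_{2t}$. Since $1-\psi(\theta)=\mathbb E\exp(-\theta^2P_{2t-1}^2/2)$, we have $0<\psi(\theta)<1$ for $\theta>0$. The quotient $(1-e^{-\nu\psi})/\nu$ is strictly decreasing in $\nu$ and is at most $\psi$. Continuity and strict monotonicity follow from (15).

Expanding the exponential gives
$$f_t(\nu)=\|\psi\|_*-\tfrac\nu2\|\psi^2\|_*+O(\nu^2).$$
Here $\|\psi\|_*=\mathbb E|P_{2t}|=(2/\pi)^t$. Also $\psi^2=2\psi-(1-(1-\psi)^2)$, so
$$\|\psi^2\|_*=2\,\mathbb E|P_{2t}|-\mathbb E|P_{2t}+P'_{2t}|=D_t .$$
The last step uses $\mathbb E|P_{2t}+P'_{2t}|=\mathbb E\max\{|P_{2t}|,|P'_{2t}|\}$, which holds by symmetry.

Finally, $Z_t(\nu)$ has the law of $g\sqrt V$, where $V$ is a compound Poisson sum of copies of $P_{2t-1}^2$. It has mean $\nu$ and variance $3^{2t-1}\nu$. The remaining claims follow from (18), whose upper bound is strict because $V$ is not constant. $\square$
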